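# Long Steps for Regularization in Learning Theory: Optimal Rates in One Pass, Accelerated and without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that plain mini-batch stochastic gradient descent for kernel least squares can be minimax optimal while reading each example once and making only the square root of the number of steps needed by gradient descent. It uses no momentum, averaging or preconditioning, only a deterministic schedule of step sizes and batch sizes. Let $r$ be the source exponent and $\gamma$ the capacity exponent. The last iterate attains the rate $n^{-2r/(2r+\gamma)}$ after $n^{1/(4r+2\gamma)}$ steps, with no logarithmic factors. For bounded kernels this holds whenever $2r+\gamma>1$. For Gaussian features, or bounded eigenfunctions, it holds whenever $2r+\gamma>1/2$. The latter range includes hard problems on which the usual one-pass schedules are polynomially suboptimal. We prove that no momentum method with coefficients fixed in advance can improve the number of steps or the threshold $1/2$. We also prove that, with batches of equal size, no choice of step sizes gives acceleration.

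## 1. Introduction

In iterative regularization the stopping time controls both the accuracy of an estimator and its cost. De Vito, Rosasco and Verri (2006) showed that the spectral methods of inverse problems are learning algorithms, and compared their costs. Gradient descent reaches the regularization level $\lambda$ after $\lambda^{-1}$ iterations. Semiiterative methods such as the $\nu$-method, which carry a momentum term, need $\lambda^{-1/2}$. Drawing on the work of Yao, Rosasco and Caponnetto (2007), they also suggested that the step size is irrelevant to regularization.

Each iteration of these methods reads the whole sample. Stochastic gradient descent (SGD) can instead read each example once, but its theory has two limitations. First, with bounded step sizes it still needs $\lambda^{-1}$ sequential steps, however large the batches are. Second, the usual stability condition bounds each step size by a multiple of the batch size. The step sizes of one pass then sum to $O(n)$, and levels $\lambda\ll 1/n$ are out of reach. Problems that require such levels are called *hard*. The known remedies are momentum and multiple passes.

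In this paper we remove both limitations without changing the iteration. Write $\lambda_n=n^{-1/(2r+\gamma)}$ for the optimal regularization level. The orders of the costs of reaching the optimal rate compare as follows.

| Method | Sequential steps | Passes over the data |
|---|---|---|
| Gradient descent | $\lambda_n^{-1}$ | $\lambda_n^{-1}$ |
| $\nu$-method | $\lambda_n^{-1/2}$ | $\lambda_n^{-1/2}$ |
| Mini-batch SGD, bounded steps | $\lambda_n^{-1}$ | $\max\{1,(n\lambda_n)^{-1}\}$ |
| Mini-batch SGD, this paper | $\lambda_n^{-1/2}$ | $1$ |

The difficulty is that acceleration requires steps of size $1/\lambda_n$, which can be much larger than $n$. Such a step greatly increases the error. The noise in later gradients is proportional to that error, and it spreads into all spectral components. We surround each long step with copies of a shorter accelerated schedule. The main estimate, Theorem 11, shows that the noise produced by such a copy depends only on a weak norm of its input, in which the effect of the long step is moderate.

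Optimal rates for spectral methods go back to Caponnetto and De Vito (2007) and Bauer et al. (2007). For the $\nu$-method see Pagliana and Rosasco (2019), and for hard problems see Fischer and Steinwart (2020). For SGD with $2r+\gamma>1$ see Dieuleveut and Bach (2016), Lin and Rosasco (2017) and Mücke et al. (2019). Pillaud-Vivien et al. (2018) solve hard problems by multiple passes, and Wu et al. (2025) give a recent account of the failure of standard one-pass SGD on them. Momentum in the stochastic setting is studied by Dieuleveut et al. (2017), Jain et al. (2018), Varre and Flammarion (2022), Zhang et al. (2024), Ferbach et al. (2025) and Yarotsky (2025). Several of these works improve one-pass rates under moment conditions on the features.

Acceleration of exact gradient descent on quadratics by Chebyshev steps is due to Young (1953). Our basic blocks use the ordering of Lebedev and Finogenov (1971). Agarwal et al. (2021) bounded the partial products for this ordering and deduced stability under additive perturbations. Lemma 8 is a version of those estimates. He and Jiang (2026) use the same splitting of steps, and flank long steps with shorter blocks, in deterministic nonconvex optimization. For general smooth convex functions, step sizes give only partial acceleration (Altschuler and Parrilo, 2025; Jeong and Hong, 2026). To our knowledge, the control of multiplicative sampling noise along a fully accelerated momentum-free schedule is new, as are the resulting learning rates.

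Section 2 describes the setting. Section 3 constructs the schedules and states the upper bounds, and Section 4 states the lower bounds. All proofs are in Section 5, and Section 6 lists what remains open.

## 2. Stochastic Iterations in Reproducing Kernel Hilbert Spaces

Let $\rho$ be a probability measure on $X\times\mathbb R$ with $\mathbb E y^2<\infty$, marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|$ for the norm of $L^2(X,\rho_X)$, so the excess square risk of $f$ is $\|f-f_\rho\|^2$.

Let $K$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$ and $\mathbb E K(x,x)<\infty$. Put $K_x=K(\cdot,x)$, and let $Lf=\mathbb E[f(x)K_x]$ be the integral operator on $L^2(X,\rho_X)$. We normalize $K$ so that $\|L\|\le1$. If $(\sigma_i,u_i)$ are the eigenpairs of $L$ with $\sigma_i>0$, then for almost every $x$
$$N_\lambda(x):=\|(L+\lambda)^{-1}K_x\|^2=\sum_i\frac{\sigma_i^2}{(\sigma_i+\lambda)^2}\,u_i(x)^2 .$$

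Fix $r>0$ and $0<\gamma\le\mu\le1$. We assume that, for all $0<\lambda\le1$ and $f\in\mathcal H$,

- **(H1)** $f_\rho=L^rv$ with $\|v\|\le R$;
- **(H2)** $\mathbb E[(y-f_\rho(x))^2N_\lambda(x)]\le M^2\lambda^{-\gamma}$;
- **(H3)** $\mathbb E[(f(x)-f_\rho(x))^2N_\lambda(x)]\le B\lambda^{-\mu}\|f-f_\rho\|^2$.

The first is the Hölder source condition. The second follows from bounded conditional variance and the capacity condition $\operatorname{Tr}L(L+\lambda)^{-1}\lesssim\lambda^{-\gamma}$. The third holds in each of the usual settings.

1. If $K(x,x)\le\kappa^2$, then $N_\lambda\le\kappa^2/\lambda$, so (H3) holds with $\mu=1$. With bounded outputs, (H2) then holds with $\gamma=1$.
2. Under the embedding condition $\sum_i\sigma_i^\mu u_i(x)^2\le B$, we have $N_\lambda\le B\lambda^{-\mu}$.
3. Under the capacity condition, (H3) holds with $\mu=\gamma$ if the eigenfunctions are uniformly bounded. By Cauchy–Schwarz, the same is true if $\mathbb Ef(x)^4\lesssim\|f\|^4$ on $\mathcal H$, as for Gaussian features.

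### 2.1 Step Sizes and Batch Sizes: the Filter Function Perspective

A *schedule* is a deterministic list of step sizes $\tau_1,\dots,\tau_t>0$ and batch sizes $b_1,\dots,b_t\ge1$ with $\sum_i b_i\le n$. Given $n$ independent examples, take disjoint batches $\mathbf z_i$ of sizes $b_i$ and set
$$f_0=0,\qquad f_i=f_{i-1}-\frac{\tau_i}{b_i}\sum_{(x,y)\in\mathbf z_i}\big(f_{i-1}(x)-y\big)K_x. \tag{1}$$
The estimator is the last iterate. The whole run takes $O(n^2)$ kernel evaluations, as does a single iteration of full gradient descent.

The error $e_i=f_i-f_\rho$ satisfies
$$e_i=(1-\tau_iL)e_{i-1}+\xi_i, \tag{2}$$
where $\xi_i$ has mean zero given the previous batches. For a list $F=(a_1,\dots,a_t)$ of step sizes, put
$$p_F(\sigma)=\prod_i(1-a_i\sigma).$$
The mean of the estimator is the spectral approximation of $f_\rho$ with filter $(1-p_F(\sigma))/\sigma$. Thus the approximation error depends only on the set of step sizes. The sample error depends on products over segments of the list, and hence on their order.

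## 3. Long Step Schedules for Learning

We write $\langle z\rangle=\max\{1,z\}$. Juxtaposition of lists means concatenation, and $F^q$ means $q$ consecutive copies of $F$.

### 3.1 Construction of the Step Sizes

For $a\ge1$ let $a^\pm=2a\pm2\sqrt{a^2-a}$. Then $a^-+a^+=a^-a^+=4a$, so
$$1<a^-\le2\le a^+\le4a,\qquad (1-a^-u)(1-a^+u)=1-4a\,u(1-u). \tag{3}$$
Let $F_0=(1)$, and obtain $F_{m+1}$ from $F_m$ by replacing each entry $a$ with the pair $(a^-,a^+)$.

With full gradients, these classical blocks already give an accelerated regularization method.

**Proposition 1 (Full Gradients).** *Let $p_t$ be the polynomial of the first $t\ge1$ entries of the infinite list $(F_0)(F_0F_1)(F_0F_1F_2)\cdots$. For every integer $N\ge1$,*
$$|p_t(\sigma)|\le\langle4^{-N-1}t^2\sigma\rangle^{-N},\qquad0\le\sigma\le1 .$$

By Markov's inequality for polynomials, the corresponding filter is bounded by $2t^2$ and has Lipschitz constant $O(t^4)$. So this single sequence defines a regularization in the sense of De Vito et al. (2006), with $\lambda=t^{-2}$ and infinite qualification, at every stopping time. Such an anytime rate is impossible for general smooth convex functions (Tsai et al., 2026).

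Fresh batches require more structure.

**Definition 2 (Nested Lists).** *Fix integers $q\ge3$ and $d\ge1$. Put $D=2^d$, $S_k=D^{2k}$ and*
$$\Lambda=F_0^qF_1^q\cdots F_d^q\;\;F_d^q\cdots F_1^qF_0^q .$$
*Let $G_0$ be the empty list. Obtain $G_{k+1}$ from $\Lambda$ by replacing each entry $a$ with the cell*
$$G_k^{\nu(a)}\;(S_ka)\;G_k^{\nu(a)},\qquad\nu(a)=1+\lceil\log_4a\rceil .$$

The steps $S_ka$ act as a Chebyshev method on the part of the spectrum below $1/S_k$. The copies of $G_k$ damp the rest. We shall see that $G_k$ has $O(D^k)$ entries and reaches the level $\lambda=D^{-2k}$. The depth $k$ stays fixed as $n$ grows, and $D$ is a small power of $n$. The batch sizes are given explicitly by the recursion (10).

### 3.2 Finite Sample Bounds

Put $\bar\mu=\max\{\mu,1/2\}$.

**Theorem 3 (Finite Sample Bound).** *Let $0<\delta<1$, and let $n,t\ge1$ be integers with $t^{2\bar\mu}\le n^{1-\delta}$. There is a schedule with at most $t$ steps, using at most $n$ examples, whose last iterate $\hat f$ satisfies*
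$$\mathbb E\|\hat f-f_\rho\|^2\le C\left(R^2t^{-4r}+\frac{M^2t^{2\gamma}}n+\mathbf 1_{\{r>1\}}\frac{R^2}n\right)$$
*for every problem obeying (H1)–(H3). The constant $C$ depends only on $r,\gamma,\mu,B,\delta$. The schedule depends only on these quantities and on $n,t$.*

The proof is in Section 5. Balancing the first two terms gives the following.

**Corollary 4 (Optimal Rates in One Pass).** *If $2r+\gamma>\max\{\mu,1/2\}$, then iteration (1) attains*
$$\mathbb E\|\hat f-f_\rho\|^2\le C(R^2+M^2)\,n^{-\frac{2r}{2r+\gamma}}$$
*in one pass, with at most $n^{1/(4r+2\gamma)}$ steps.*

For bounded kernels and outputs, with no further assumption, this gives the rate $n^{-2r/(2r+1)}$ in $n^{1/(4r+2)}$ steps for every $r>0$. If $f_\rho\in\mathcal H$, then $n^{1/4}$ steps give the rate $n^{-1/2}$.

The condition $2r+\gamma>\mu$ also appears in the analyses of Tikhonov regularization by Fischer and Steinwart (2020) and of multi-pass SGD by Pillaud-Vivien et al. (2018). When $\mu=\gamma$, only the condition $2r+\gamma>1/2$ remains. For example, take a Sobolev kernel of order $s$ on the circle, uniform inputs, and a target of Sobolev smoothness $a$. One pass is then optimal for $s<2a+1$, whereas the usual schedules require $s\le a+1/2$.

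For noiseless problems with $r\le1$, Theorem 3 gives the rate $n^{-2r/\bar\mu+\varepsilon}$ for every $\varepsilon>0$.

## 4. The Limits of Iterative Regularization

Let $\mathcal P$ be the class of all problems $(X,K,\rho)$ satisfying (H1)–(H3), with fixed $r,\gamma,\mu$ and fixed $R,M,B\ge1$.

A *linear method with $t$ rounds* starts from $f_0=0$ and returns $f_t$. Each $f_i$ is a linear combination of earlier iterates and of gradients, at earlier iterates, of empirical errors on subsets of the sample. The coefficients are fixed in advance. This allows arbitrary momentum, averaging and reuse of data, and it includes all semiiterative methods.

**Theorem 5 (Lower Bound).** *Every linear method with $t\ge1$ rounds and $n$ examples satisfies*
$$\sup_{\mathcal P}\mathbb E\|f_t-f_\rho\|^2\ge c\left(n^{-\frac{2r}{2r+\gamma}}+t^{-4r}\right),$$
*where $c>0$ depends only on $r$ and $\gamma$.*

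Hence the number of steps in Corollary 4 has the optimal order. One pass allows at most $n$ rounds, so no one-pass linear method is minimax optimal when $2r+\gamma<1/2$. Applying Theorem 3 with $\min\{t,\lfloor n^{1/(4r+2\gamma)}\rfloor\}$ steps gives the trade-off between examples and rounds.

**Corollary 6 (Examples and Rounds).** *Let $\mu=\gamma$ and $t\le n^{1-\delta}$ for a fixed $\delta>0$. The best worst-case error on $\mathcal P$ among linear methods with $t$ rounds has order*
$$n^{-\frac{2r}{2r+\gamma}}+t^{-4r},$$
*and the plain one-pass iteration (1) attains it.*

The next result shows that the batch sizes must vary along with the step sizes.

**Theorem 7 (Equal Batches Do Not Accelerate).** *Consider a schedule with $t$ steps, arbitrary positive step sizes, and $\max_ib_i\le C_0n/t$. Suppose its worst-case expected error on $\mathcal P$ is at most $C_0n^{-2r/(2r+\gamma)}$. Then*
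$$t\ge c\,n^{\frac1{2r+\gamma}}\qquad\text{for }n\ge n_0,$$
*where $c>0$ and $n_0$ depend only on $C_0,r,\gamma$.*

## 5. Error Estimates and Proofs of the Main Results

In Sections 5.1 and 5.2, constants may depend on $q,k,\gamma,\mu,B$. They never depend on $d$.

### 5.1 Products of Consecutive Steps

**Lemma 8.** *Let $m\ge0$ and $0\le u\le1$.*

*(i) We have $0\le p_{F_m}(u)\le1$ and $\prod_{h=0}^{m-1}p_{F_h}(u)\le\langle4^mu\rangle^{-1}$.*

*(ii) The entries of $F_m$ lie in $[1,4^m]$. They satisfy $\sum_a\nu(a)\le C2^m$, and $\sum_a(a/4^m)^\alpha\le C_\alpha$ for every $\alpha>1/2$.*

*(iii) Every segment $I$ of consecutive entries of $F_m$ satisfies $|p_I(u)|\le3\langle4^mu\rangle^2$. An initial segment satisfies $|p_I(u)|\le1$.*

**Proof** Write $u=\sin^2\theta$, so that $4u(1-u)=\sin^22\theta$. The construction of $F_m$ defines a labelled binary tree whose leaves, at height $0$, are the entries. By (3), the leaves below a node of height $h$ and label $a$ have product $1-a\sin^2(2^h\theta)$. In particular $p_{F_m}(u)=\cos^2(2^m\theta)$. Part (i) follows from
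$$\prod_{h<m}\cos^2(2^h\theta)=\frac{\sin^2(2^m\theta)}{4^m\sin^2\theta}.$$

The entries are the reciprocals of the roots. For $m\ge1$ they are therefore the numbers
$$\sin^{-2}\frac{(2i-1)\pi}{2^{m+1}}\le\frac{4^m}{(2i-1)^2},\qquad1\le i\le2^{m-1},$$
each taken twice. Summing gives (ii).

For (iii), decompose $I$ into maximal complete subtrees. The root and all left children have labels in $[1,2]$, so their factors have modulus at most $1$. An initial segment involves no other nodes.

Otherwise, consider the path from the root to the leaf just before $I$. Every right child in the decomposition is the sibling of a left child on this path. Let $h_1>h_2>\cdots$ be the heights of the left children on the path, and put $h_0=m$. By (3), the sibling at height $h_i$ has label at most $2\cdot4^{h_{i-1}-h_i}$. Also,
$$\sin^2(2^h\theta)\le\min\{1,4^hu\}=\frac{4^hu}{\langle4^hu\rangle}.$$
The factor of this sibling thus has modulus at most
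$$\left\langle\frac{2\cdot4^{h_{i-1}}u}{\langle4^{h_i}u\rangle}\right\rangle\le2\,\frac{\langle4^{h_{i-1}}u\rangle}{\langle4^{h_i}u\rangle}.$$
The factor $2$ on the right can be dropped when $4^{h_{i-1}}u\le1/2$. The ratios are at least $1$, and they telescope to at most $\langle4^mu\rangle$. If $N\ge1$ heights $h\le m$ have $4^hu>1/2$, then $4^N<8\cdot4^mu$, so $2^N\le3\langle4^mu\rangle$. ∎

**Proof of Proposition 1** Call $F_0\cdots F_{j-1}$ the $j$-th stage. It has length $2^j-1$. If exactly $k$ stages are complete at time $t$, then $t<2^{k+2}$. By Lemma 8,
$$|p_t(\sigma)|\le\prod_{j\le k}\langle4^j\sigma\rangle^{-1},$$
where factors with $j\le0$ equal $1$. Keep the last $N$ factors. ∎

We now fix $k\ge0$, put $S=S_{k+1}$, and view $G_{k+1}$ as a sequence of *units* $j=1,\dots,J$. A unit is either a *single step* $S_ka$ or a *copy* of $G_k$. For $k=0$ the copies are empty, and we keep them for uniformity.

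The *phase* of a unit is the index $m$ of the block $F_m$ of $\Lambda$ from which its cell comes. To unit $j$ we attach the following quantities.

- For a single step, $s_j=S_ka$ and $w_j(\sigma)=1$.
- For a copy, $s_j=S_k$ and $w_j(\sigma)=\langle S_k\sigma\rangle^{-1}$.
- For a unit of phase $m$, $c_j=4^mS_k$.
- In the first half of $\Lambda$, $(\ell_j,\ell'_j)=(c_j,S)$. In the second half, $(\ell_j,\ell'_j)=(S,c_j)$.

Thus
$$S_k\le s_j\le c_j\le\ell_j,\ell'_j\le S=D^2S_k,\qquad\ell_j\ell'_j=c_jS. \tag{4}$$
Let $p_{i,j}$ be the product of the polynomials of the units strictly between $i$ and $j$.

**Lemma 9.** *For $0\le\sigma\le1$ the following hold.*

*(i) $|p_{G_{k+1}}(\sigma)|\le\langle4S\sigma\rangle^{-q}$.*

*(ii) $|w_j\,p_{0,j}|(\sigma)\le3\langle\ell_j\sigma\rangle^{-1}$ for all $j$.*

*(iii) $|p_{j,J+1}(\sigma)|\le3\langle\ell'_j\sigma\rangle^{-1}$ for $j<J$.*

*(iv) For $1\le i<j\le J$ we have $|w_j\,p_{i,j}|(\sigma)\le9D^8$. If unit $i$ is a single step, the bound improves to $9D^8\langle S_k\sigma\rangle^{-1}$.*

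*(v) We have $J\le CD$. For $\alpha>1/2$, the sum of $(s_j/c_j)^\alpha$ over the units of any one phase is at most $C_\alpha$.*

**Proof** By Lemma 8(ii), phase $m$ has at most $C2^m$ units. Its copies have $s_j/c_j=4^{-m}$, and its single steps have $s_j/c_j=a/4^m$. This gives (v).

For the other parts we use induction on $k$ and put $u=S_k\sigma$.

*Case $u\le1$.* Each copy contributes a factor of modulus at most $1$, and $w_j=1$. It is therefore enough to bound segments of $\Lambda$ at $u$. Lemma 8(i) gives (i).

The entries preceding a given entry of $\Lambda$, with or without that entry, form complete blocks and at most one incomplete block. By Lemma 8, the complete blocks contribute at most $\langle\ell_j\sigma\rangle^{-q}$, and the incomplete one at most $3\langle\ell_j\sigma\rangle^2$. Since $q\ge3$, this gives (ii). The same argument from the right gives (iii). An arbitrary segment has at most two incomplete blocks, each bounded by $3D^4$, which gives (iv).

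*Case $u>1$.* Then $k\ge1$, and by induction each copy contributes at most $(4u)^{-q}$. A single step contributes at most $au\le(4u)^{\nu(a)}$. Hence a single step together with all the copies on one side of its cell contributes at most $(4u)^{-(q-1)\nu(a)}$. It follows that

- a complete cell contributes at most $(4u)^{-q}$;
- a nonempty initial or final sequence of units of a cell contributes at most $1/u$.

There are at least $d+1$ cells, and $(4u)^{d+1}\ge4D^2u=4S\sigma$. This gives (i).

For (ii), at least $\log_4(\ell_j/S_k)$ complete cells precede the cell of $j$. They contribute at most $S_k/\ell_j$. A further factor $1/u$ comes from the earlier units of the cell of $j$. If there are none, then $j$ is a copy and $w_j=1/u$.

For (iii), at least $\log_4(\ell'_j/S_k)$ complete cells follow the cell of $j$, each contributing at most $1/(4u)$. Since $j<J$, a factor $1/u$ is supplied by one of these cells or by the rest of the cell of $j$.

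For (iv), complete cells between $i$ and $j$ contribute at most $1$. At most two other single steps lie between $i$ and $j$, and each contributes at most $D^2u$. Each is immediately followed by a copy in its own cell. That copy either lies between $i$ and $j$ or is $j$ itself, and in both cases it supplies a factor $1/u$. The product is therefore at most $D^4$. If $i$ is a single step, the copy $i+1$ has not yet been used, and it supplies one more factor $1/u$. ∎

By (v) and induction, $G_k$ has at most $CD^k$ entries.

### 5.2 Sample Error

For $W\ge1$ define the weak norm
$$\|e\|_W=\|\langle WL\rangle^{-1}e\|.$$
Since $\|L\|\le1$, we have $\|e\|_1=\|e\|$.

**Lemma 10.** *Make one step of (1) from $f\in\mathcal H$, with step size $\tau$ and a fresh batch of size $b$. Put $e=f-f_\rho$. The noise $\xi$ in (2) satisfies, for all $W\ge1$,*
$$\mathbb E\|\xi\|_W^2\le\frac{4\tau^2}b\left(M^2W^{\gamma-2}+BW^{\mu-2}\|e\|^2\right).$$

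**Proof** The noise is $-\tau$ times the average of $b$ independent centred copies of $(f(x)-y)K_x$. Since $\langle W\sigma\rangle^{-1}\le2W^{-1}(\sigma+1/W)^{-1}$,
$$\mathbb E\|\xi\|_W^2\le\frac{4\tau^2}{bW^2}\,\mathbb E\big[(f(x)-y)^2N_{1/W}(x)\big].$$
Write $f(x)-y=e(x)-(y-f_\rho(x))$. The cross term vanishes on conditioning on $x$, and (H2) and (H3) bound the other two terms. ∎

The next theorem is the central estimate. It says that the whole list $G_k$ produces noise like one step of size $S_k$, with two gains. The input is measured in the weak norm, and the bound does not deteriorate for $W<S_k$.

**Theorem 11 (Sample Error).** *For each $k\ge0$ there is a constant $C_k$ with the following property. For all $d\ge1$ and $P,Q>0$, one can assign batch sizes to $G_k$ with sum at most*
$$C_k\Big(P+d^{2k}\big(Q+D^{28}S_k^{\bar\mu}\big)\Big) \tag{5}$$
*so that the following holds. Started from any $f\in\mathcal H$, with $e=f-f_\rho$, the schedule ends with error $p_{G_k}(L)e+\xi$, where $\mathbb E\xi=0$ and*
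$$\mathbb E\|\xi\|_W^2\le S_k^2\max\{W,S_k\}^{\mu-2}\left(\frac{M^2S_k^{\gamma-\mu}}P+\frac{\|e\|_{S_k}^2}Q\right)\qquad\text{for all }W\ge1. \tag{6}$$
*The batch sizes depend only on $k,q,d,P,Q,\gamma,\mu,B$.*

**Proof** For $k=0$ there is nothing to prove. Assume the statement for $k$, and use the notation of Lemma 9.

Unit $j$ receives two parameters $P_j,Q_j>0$, chosen below. If it is a copy, it gets the batch sizes provided by the induction hypothesis for these parameters. If it is a single step, it gets a batch of size $\lceil4P_j+4BQ_j\rceil$.

Let $e_j$ be the error after unit $j$, with $e_0=e$, and let $\xi_j$ be the noise of that unit. The $\xi_j$ are martingale differences. They have finite second moments by repeated use of Lemma 10. Put
$$Y_j=\mathbb E\|w_j(L)e_{j-1}\|^2,\qquad Z_j=\frac{M^2s_j^{\gamma-\mu}}{P_j}+\frac{Y_j}{Q_j}.$$
Applying the induction hypothesis and Lemma 10 conditionally on the past gives
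$$\mathbb E\|\xi_j\|_W^2\le\begin{cases}s_j^2\max\{W,S_k\}^{\mu-2}Z_j&\text{for a copy,}\\[2pt] s_j^2\,W^{\mu-2}\langle s_j/W\rangle^{\mu-\gamma}Z_j&\text{for a single step.}\end{cases} \tag{7}$$

*Step 1: the output.* The total noise is $\xi=\sum_jp_{j,J+1}(L)\xi_j$. By orthogonality, Lemma 9(iii) and (7),
$$\mathbb E\|\xi\|_W^2\le9\sum_js_j^2\max\{W,\ell'_j\}^{\mu-2}Z_j .$$
For $j<J$ we applied (7) with $\max\{W,\ell'_j\}\ge s_j$ in place of $W$. The last unit is a copy with $\ell'_J=S_k$, so (7) applies to it directly.

Since $\max\{W,\ell'_j\}\ge(\ell'_j/S)\max\{W,S\}$, we obtain
$$\mathbb E\|\xi\|_W^2\le9S^2\max\{W,S\}^{\mu-2}\,\Theta, \tag{8}$$
where
$$\Theta=\sum_j\theta_jZ_j,\qquad\theta_j=\Big(\frac{s_j}S\Big)^2\Big(\frac S{\ell'_j}\Big)^{2-\mu}.$$
By (4), $D^{-4}\le\theta_j\le1$.

*Step 2: the inputs of the units.* Orthogonality also gives
$$Y_j=\|(w_jp_{0,j})(L)e\|^2+\sum_{i<j}\mathbb E\|(w_jp_{i,j})(L)\xi_i\|^2 .$$
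By Lemma 9(ii), the first term is at most $9(S/\ell_j)^2\|e\|_S^2$.

By (7), a copy has $\mathbb E\|\xi_i\|^2\le S_k^\mu Z_i$, and a single step has $\mathbb E\|\xi_i\|_{S_k}^2\le D^6S_k^\mu Z_i$. Lemma 9(iv) therefore bounds the $i$-th term of the sum by $81D^{22}S^\mu Z_i$. Since $\sum_iZ_i\le D^4\Theta$,
$$Y_j\le9(S/\ell_j)^2\|e\|_S^2+81D^{26}S^\mu\,\Theta .$$

*Step 3: choice of the parameters.* Put
$$\alpha_j=\Big(\frac{s_j}{c_j}\Big)^{(2-\mu+\gamma)/2}\Big(\frac{c_j}S\Big)^{\gamma/2},\qquad\beta_j=\frac{s_j}{c_j}.$$
From (4),
$$\theta_j\Big(\frac S{s_j}\Big)^{\mu-\gamma}=\frac{s_j^{2-\mu+\gamma}}{S^\gamma(\ell'_j)^{2-\mu}}\le\alpha_j^2,\qquad\theta_j\Big(\frac S{\ell_j}\Big)^2\le\Big(\frac{s_jS}{\ell_j\ell'_j}\Big)^2=\beta_j^2 .$$
Inserting the bound on $Y_j$ into the definition of $\Theta$ gives
$$\Theta\le M^2S^{\gamma-\mu}\sum_j\frac{\alpha_j^2}{P_j}+9\|e\|_S^2\sum_j\frac{\beta_j^2}{Q_j}+81D^{26}S^\mu\,\Theta\sum_j\frac1{Q_j}. \tag{9}$$
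Choose
$$P_j=18P\alpha_j\sum_i\alpha_i,\qquad Q_j=162\,Q\beta_j\sum_i\beta_i+162\,JD^{26}S^\mu. \tag{10}$$
The three terms on the right of (9) are then at most
$$\frac{M^2S^{\gamma-\mu}}{18P},\qquad\frac{\|e\|_S^2}{18Q},\qquad\frac\Theta2 .$$
Hence $9\Theta\le M^2S^{\gamma-\mu}/P+\|e\|_S^2/Q$. With (8), this is (6) for $k+1$.

*Step 4: the number of examples.* We have $(2-\mu+\gamma)/2>1/2$, so Lemma 9(v) gives
$$\sum_j\alpha_j\le C\sum_{m=0}^d2^{-\gamma(d-m)}\le C,\qquad\sum_j\beta_j\le Cd,\qquad J\le CD .$$
Thus $\sum_jP_j\le CP$ and $\sum_jQ_j\le C(d^2Q+D^{28}S^\mu)$.

Each unit uses at most $C\big(P_j+d^{2k}(Q_j+D^{28}S_k^{\bar\mu})\big)$ examples. The total is therefore at most
$$C\Big(P+d^{2k+2}Q+d^{2k}D^{28}S^\mu+d^{2k}D^{28}\cdot DS_k^{\bar\mu}\Big).$$
Finally, $DS_k^{\bar\mu}\le S^{\bar\mu}$ because $\bar\mu\ge1/2$. This proves (5) for $k+1$. ∎

**Remark 12.** *The power $D^{28}$ in (5) does not grow with $k$. Since $D=S_k^{1/(2k)}$, a large fixed depth makes it an arbitrarily small power of $S_k$. The logarithmic factor $d^{2k}$ does not multiply $P$, which is why the final rate has no logarithm.*

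### 5.3 Proof of the Finite Sample Bound

**Proof of Theorem 3** Take $q=\max\{3,\lceil r\rceil\}$ and $k=\lceil56/\delta\rceil$. Enlarge $C_k\ge1$ so that $G_k$ has at most $C_kD^k$ entries.

We may assume that $t$ exceeds a large constant, since otherwise the empty schedule has error $\|f_\rho\|^2\le R^2\le CR^2t^{-4r}$. As $n\ge t$, the sample size is then large as well.

Let $d$ be the largest integer with $C_k2^{dk}\le t$, and put $S=S_k$. Then $d\ge1$ and $ct^2\le S\le t^2$. Moreover $D^{28}\le n^{28/k}\le n^{\delta/2}$. Set
$$P=\frac n{3C_k},\qquad Q=\frac P{d^{2k}}.$$
For large $n$,
$$d^{2k}D^{28}S^{\bar\mu}\le(\log_2n)^{2k}\,n^{1-\delta/2}\le P .$$
So the schedule of Theorem 11 has at most $t$ steps and uses at most $n$ examples. The same inequality gives $Q\ge S^\mu$.

Start from $f=0$, so that $e=-f_\rho$. By (6) with $W=1$,
$$\mathbb E\|\hat f-f_\rho\|^2\le\|p_{G_k}(L)f_\rho\|^2+\frac{M^2S^\gamma}P+\frac{S^\mu}Q\|f_\rho\|_S^2 .$$
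By Lemma 9(i), (H1) and $q\ge r$, the first term is at most $R^2S^{-2r}$. Condition (H1) also gives $\|f_\rho\|_S\le RS^{-\min\{r,1\}}$. If $r\le1$, the third term is thus at most $R^2S^{-2r}$. If $r>1$, it is at most
$$\frac{R^2d^{2k}}{SP}\le\frac{R^2}P,$$
because $d^{2k}\le D^{2k}=S$. Since $S\asymp t^2$ and $P\asymp n$, the theorem follows. ∎

### 5.4 Proofs of the Lower Bounds

We use the following test problems. For $0<\sigma\le1$ and an integer $1\le m\le\sigma^{-\gamma}$, let $\rho_X$ be uniform on $\{1,\dots,m\}$, and let $K(x,x')=m\sigma\mathbf 1_{\{x=x'\}}$. Then $K\le1$, $L=\sigma I$, and
$$N_\lambda(x)=\frac{m\sigma^2}{(\sigma+\lambda)^2}\le\lambda^{-\gamma}.$$
Such a problem belongs to $\mathcal P$ whenever $|y|\le1$ and $\|f_\rho\|\le\sigma^r$.

**Proof of Theorem 5** Take $m=1$ and $y=\sigma^r$. Every empirical gradient at $f$ equals $2\sigma(f-y)$. Hence $f_t=(1-p(\sigma))y$, where $p$ is a polynomial of degree at most $t$, with $p(0)=1$, determined by the method. The error is $\sigma^{2r}p(\sigma)^2$.

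Put $a=1/(4t^2)$. The extremal property of the Chebyshev polynomial $T_t$ gives
$$1=|p(0)|\le T_t\Big(\frac{1+a}{1-a}\Big)\max_{[a,1]}|p|\le\Big(\frac{2t+1}{2t-1}\Big)^t\max_{[a,1]}|p|\le3\max_{[a,1]}|p| .$$
So some $\sigma\in[a,1]$ gives error at least $(2t)^{-4r}/9$.

The other term is the standard minimax bound, and it holds for every estimator. Take $\sigma=n^{-1/(2r+\gamma)}$, $m=\lfloor\sigma^{-\gamma}\rfloor$, labels $y\in\{-1,1\}$, and $f_\rho\in\{-\sigma^r/2,\sigma^r/2\}^m$. For targets differing at one point, the Kullback–Leibler divergence between the laws of the sample is at most $Cn\sigma^{2r}/m\le2C$. Assouad's lemma (Tsybakov, 2009, Chapter 2) then shows that any estimator misidentifies, on average, a fixed fraction of the signs. Its worst-case error is at least $c\sigma^{2r}$. ∎

**Proof of Theorem 7** Put $S=n^{1/(2r+\gamma)}$, so that the assumed bound is $C_0S^{-2r}=C_0S^\gamma/n$. Let $p(\sigma)=\prod_i(1-\tau_i\sigma)$ and $V=\sum_i\tau_i$. The test problems with $m=1$ give
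$$|p(\sigma)|\le\sqrt{C_0}\,(S\sigma)^{-r},\qquad0<\sigma\le1. \tag{11}$$

For large $n$ this forces $V>1/2$, since otherwise $p(1)\ge1/2$. Put $\sigma_0=1/(2V)$. Every product of a subset of the factors $1-\tau_i\sigma_0$ lies in $[1/2,1]$. In particular, (11) at $\sigma_0$ gives $V\ge cS$.

Next take the test problem with $\sigma=\sigma_0$, $m=\lfloor\sigma_0^{-\gamma}\rfloor$, and labels that are fair signs independent of $x$. Given the past, the noise in (2) has second moment
$$\frac{\tau_i^2}{b_i}\Big(m\sigma_0^2\big(1+\|e_{i-1}\|^2\big)-\sigma_0^2\|e_{i-1}\|^2\Big)\ge\frac{\tau_i^2m\sigma_0^2}{b_i}.$$
By orthogonality and the bound on the batch sizes,
$$\frac{C_0S^\gamma}n\ge\frac{m\sigma_0^2}4\sum_i\frac{\tau_i^2}{b_i}\ge c\,V^{\gamma-2}\,\frac tn\sum_i\tau_i^2 .$$
Since $V\ge cS$, this yields $t\sum_i\tau_i^2\le CV^2$. The steps with $\tau_i\ge V/(2t)$ have sum at least $V/2$. By Cauchy–Schwarz there are at least $c_1t$ of them.

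Let $\omega$ be the arcsine law on $[1/2,1]$. This is the equilibrium measure of an interval of capacity $1/8$, so $\int\log|\sigma-z|\,d\omega(\sigma)\ge\log(1/8)$ for every real $z$. Therefore
$$\phi(\tau):=\log16+\int\log|1-\tau\sigma|\,d\omega(\sigma)\ge\log(2\tau).$$
Also $\phi(\tau)\ge\log8$ for $\tau\le1/2$, so $\phi\ge0$ everywhere.

For large $n$, (11) gives $|p|\le1$ on $[1/2,1]$, and hence $\sum_i\phi(\tau_i)\le t\log16$. If $V>t$, it follows that $c_1t\log(V/t)\le t\log16$. In either case $V\le Ct$. Together with $V\ge cS$, this proves the theorem. ∎

## 6. Conclusions

For kernel least squares, a joint choice of step sizes and batch sizes can replace both momentum and repeated passes. In the range of Corollary 4, the last iterate of plain SGD is minimax optimal, reads each example once, and uses the smallest order of rounds available to any linear method. Theorem 7 shows that step sizes alone cannot achieve this.

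The results have limits. The constants grow rapidly with $1/\delta$, intermediate iterates can have very large error, and we assume exact arithmetic, so we make no claim of practical efficiency. The schedule uses the exponents $r,\gamma,\mu$. When $\mu=\gamma$ and $2r+\gamma\le1/2$, we obtain the optimal one-pass exponent $4r$ only up to an arbitrarily small loss. Theorem 5 does not cover methods with data-dependent coefficients, such as conjugate gradients. An adaptive choice of the schedule and an extension to other smooth losses remain open.

## References

N. Agarwal, S. Goel, and C. Zhang. Acceleration via fractal learning rate schedules. *ICML*, 2021.

J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *Journal of the ACM*, 2025.

F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *Journal of Complexity*, 23, 2007.

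A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.

E. De Vito, L. Rosasco, and A. Verri. Spectral methods for regularization in learning theory. Technical Report DISI-TR-05-18, Università di Genova, 2006.

A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 44, 2016.

A. Dieuleveut, N. Flammarion, and F. Bach. Harder, better, faster, stronger convergence rates for least-squares regression. *Journal of Machine Learning Research*, 18, 2017.

D. Ferbach, K. Everett, G. Gidel, E. Paquette, and C. Paquette. Dimension-adapted momentum outscales SGD. Preprint, 2025.

S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *Journal of Machine Learning Research*, 21, 2020.

C. He and X. Jiang. Gradient descent achieves $O(\varepsilon^{-7/4})$ convergence. arXiv:2611.31917, 2026.

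P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.

Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

V. I. Lebedev and S. A. Finogenov. Ordering of the iterative parameters in the cyclical Chebyshev iterative method. *USSR Computational Mathematics and Mathematical Physics*, 11, 1971.

J. Lin and L. Rosasco. Optimal rates for multi-pass stochastic gradient methods. *Journal of Machine Learning Research*, 18, 2017.

N. Mücke, G. Neu, and L. Rosasco. Beating SGD saturation with tail-averaging and minibatching. *NeurIPS*, 2019.

N. Pagliana and L. Rosasco. Implicit regularization of accelerated methods in Hilbert spaces. *NeurIPS*, 2019.

L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.

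C.-E. Tsai, I. Fatkhullin, L. Zhang, and N. He. Lower bounds for anytime acceleration of gradient descent. arXiv:2607.02053, 2026.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. Varre and N. Flammarion. Accelerated SGD for non-strongly-convex least squares. *COLT*, 2022.

J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 26, 2007.

D. Yarotsky. Corner gradient descent. Preprint, 2025.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32, 1953.

H. Zhang, Y. Liu, Q. Chen, and C. Fang. The optimality of (accelerated) SGD for high-dimensional quadratic optimization. Preprint, 2024.
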